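# Size-constrained graph partitioning polytope: Distances of the facets from the centre

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the polytope of the partitions of $n\ge 6$ items into subsets of sizes between $F_L$ and $F_U$, where $2\le F_L\le F_U<n$. Özsoy and Labbé determined its dimension and studied its trivial facets. We bound how close to the centre any further facet can lie. Let $k=\lceil n/F_U\rceil$, and measure distances to hyperplanes along the directions that preserve all node degrees. The non-negativity constraints are then at distance $\Theta(1/k)$. We prove that every other facet is at distance $\Omega(1/\sqrt k)$, and that this order is attained when $F_L\ge3$ and $k\ge4$. For the $k$-way equipartition polytope with $k\ge5$ subsets of size at least 3, we find the inradius exactly. We also show that its non-negativity facets are the only nearest facets, and the only facets with the largest number of vertices.

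## 1 Introduction

In many clustering applications, such as districting or the design of sports leagues, a cluster may be neither too small nor too large. When the data are pairwise weights, the task is to optimize a linear function over the size-constrained graph partitioning polytope $\mathcal P^{lu}$ of Özsoy and Labbé ([9], [10]; see also [6]).

The first of their papers determines the dimension of $\mathcal P^{lu}$ and gives conditions under which the non-negativity and size constraints define facets. This description can be improved by adding further facets, as their second paper does. Since the problem is NP-hard, a usable list of all facets is not expected. We ask instead how deeply any further facet, known or unknown, can cut. Our measure is the distance from the centre of the polytope to the hyperplane of the facet.

Let $n\ge6$ and $2\le F_L\le F_U<n$, suppose that $\mathcal P^{lu}\neq\emptyset$, and put $k=\lceil n/F_U\rceil$. We prove the following.

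- Along the directions that preserve all node degrees, the non-negativity constraints are at distance $\Theta(1/k)$ and all other facets are at distance $\Omega(1/\sqrt k)$. The constants are absolute. The second bound is attained when $F_L\ge3$ and $k\ge4$ (Theorems 5.1 and 5.2).
- Suppose that $3\le F_L<F_U$ and $n\ge 8F_U^2/(F_U-F_L)$. If all directions are allowed, the nearest facet other than the non-negativity facets is at distance $\Theta(\min\{F_U-F_L,\sqrt{F_U}\}/\sqrt n)$ (Theorem 5.3).
- Suppose that $F_L=F_U=F\ge3$ and $k\ge5$. Then the inradius is $(F-1)/\sqrt{(n-1)(n-3)}$, and only the non-negativity facets touch the largest ball about the centre. Every other facet is more than $\frac12\sqrt{k-1}$ times as far away and misses more than one fifth of the vertices (Theorem 6.1).

The proofs have two steps. We first show that a facet other than a non-negativity facet has no large positive coefficient, once its degree terms are removed. A third moment computation then bounds the norm of its coefficient vector.

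Section 2 fixes the notation. Section 3 defines the distances and discusses earlier work. Section 4 compares $\mathcal P^{lu}$ with the polytope that has no lower size bound. Sections 5 and 6 contain the main theorems.

## 2 Notation

We follow [9]. Let $(V,E)$ be the complete graph on $n$ nodes. The parts of a partition $\pi$ of $V$ are called *subcliques*, and $w^\pi\in\{0,1\}^E$ marks the edges inside them. An *sc-partition* has all subclique sizes in $[F_L,F_U]$, and $\mathcal P^{lu}$ is the convex hull of the vectors of the sc-partitions. Replacing $F_L$ by 1 gives the polytope $\mathcal P^u$ of Sørensen [11]. Taking $F_L=F_U=n/k$ gives the polytope $\mathcal P^{k\text{-way}}(n,k)$ of Mitchell [8].

We write $E(Q)$ for the edges inside $Q\subseteq V$, $E(Q,S)$ for the edges between $Q$ and $S$, and $\delta(u)$ for the edges at $u$. For $H\subseteq E$, let $w(H)=\sum_{e\in H}w_e$. The *degree* of $u$ is $w(\delta(u))$, and $w$ is *regular* if all its degrees are equal. Norms are Euclidean. The letter $C$ denotes a positive absolute constant, which may change between occurrences.

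Throughout, we assume that $n\ge6$, $2\le F_L\le F_U<n$ and $\mathcal P^{lu}\ne\emptyset$. Put $k=\lceil n/F_U\rceil\ge2$ and $h=\lfloor n/k\rfloor$. By Lemma 4.1 of [9], $kF_L\le n\le kF_U$. Hence every *balanced* partition, meaning one with $k$ subcliques of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, is an sc-partition. We have

$$h\ge F_L\ge2,\qquad n<k(h+1)\le\tfrac32kh,\qquad F_U<2n/k<3h. \tag{2.1}$$

Let $\mathcal Z=\{z\in\mathbb R^E: z(\delta(u))=0\ \ \forall u\in V\}$. Every $a\in\mathcal Z$ satisfies

$$a(E)=0,\qquad a(E(Q))=-\tfrac12\,a(E(Q,V-Q))=a(E(V-Q)). \tag{2.2}$$

The incidence vectors of the sets $\delta(u)$ span $\mathcal Z^\perp$, and their Gram matrix has least eigenvalue $n-2$. So the orthogonal projection $a$ of a vector $g$ onto $\mathcal Z$ satisfies

$$\|a\|^2\ge\|g\|^2-\frac1{n-2}\sum_{u\in V}g(\delta(u))^2. \tag{2.3}$$

## 3 Problem definition and earlier work

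The multiples of the all-ones vector $\mathbf 1$ in $\mathcal P^{lu}$ form a segment, possibly a single point. Its midpoint $\bar w=p\mathbf 1$ is the *centre* of $\mathcal P^{lu}$. The segment contains the barycentre of the vertices, so $\bar w$ lies in the relative interior of $\mathcal P^{lu}$.

We write a valid inequality as $f(w)\ge0$, where

$$f(w)=f_0+g^Tw=f_0+\gamma\,w(E)+\sum_{u\in V}\lambda_u\,w(\delta(u))+a^Tw, \tag{3.1}$$

with $\sum_u\lambda_u=0$ and $a\in\mathcal Z$. We put $\mu=f(\bar w)$. These symbols always refer to the inequality under discussion. If it defines a facet, then $\mu>0$.

The *Euclidean distance* of a facet is the distance from $\bar w$ to its affine hull. It equals $\mu/\|g\|$ when $\mathcal P^{lu}$ is full-dimensional.

For some triples $(n,F_L,F_U)$ the polytope is flat in directions that change the degrees. However, all its equations involve the degrees only ([9], Section 5.2), so its affine hull always contains $\bar w+\mathcal Z$. The *regular distance* of an inequality is the distance from $\bar w$ to its hyperplane within $\bar w+\mathcal Z$. It equals $\mu/\|a\|$, and it is infinite when $a=0$, as for the size constraints. For $\mathcal P^{k\text{-way}}(n,k)$ the two distances coincide, and $\bar w$ is the barycentre.

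By symmetry, the projection of a unit coordinate vector onto $\mathcal Z$ has squared norm $\dim\mathcal Z/|E|=(n-3)/(n-1)$. Averaging the balanced partitions and using (2.1) gives

$$\frac1{6k}\le\frac{h-1}{2(n-1)}\le p\le\frac{F_U-1}{n-1}\le\frac2k .$$

Hence the regular distance of $w_e\ge0$ is

$$\rho_0=p\sqrt{\frac{n-1}{n-3}}\in\Big[\frac1{6k},\frac3k\Big]. \tag{3.2}$$

By Theorems 6.1–6.4 of [9], these constraints define facets whenever $F_L\ge3$ and $k\ge4$.

The closest earlier work known to us is the following.

- Deza, Laurent and Poljak [4] compared the facets of the cut polytope by their distance from the barycentre. They proved that the triangle facets are nearest within a large class, and conjectured that they are nearest among all facets. Theorem 6.1 answers the corresponding question for equipartitions into $k\ge5$ subcliques of size at least 3.
- Barvinok and Blekherman [2] found the inradius of the symmetric travelling salesman polytope, which is attained at the non-negativity facets. An argument of the same kind gives the inradius of $\mathcal P^{k\text{-way}}(n,k)$ when $n\le k^2$, because two equipartitions can then be edge-disjoint. The eigenvalue needed for this appears in Meagher, Shirazi and Stevens [7]. That argument does not apply when $n>k^2$, and it gives no gap between the nearest facets and the others.
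- Alon et al. [1] used fourth moments to find solutions better than average. Chen and Zhou [3] did so under a cardinality constraint, after projecting away its equations. We use the same strategy with third moments. The gap of order $\sqrt k$ comes from coefficient bounds that hold for the other facets but fail for the non-negativity constraints.

## 4 Comparison of $\mathcal P^{lu}$ with $\mathcal P^u$

In this section $f\ge0$ is any valid inequality for $\mathcal P^{lu}$. We bound $a^Tw^\tau$ from below for partitions $\tau$ that need not respect $F_L$. We start with three technical lemmas.

**Lemma 4.1.** *Every $w\in\mathcal P^{lu}$ satisfies $0\le f_0+\gamma w(E)\le2\mu$. If $w$ is regular, then $a^Tw\ge-2\mu$.*

*Proof.* Averaging $w$ over all permutations of $V$ gives a point $t\mathbf 1\in\mathcal P^{lu}$ with $f(t\mathbf 1)=f_0+\gamma w(E)$. Its reflection in $\bar w$ also lies in $\mathcal P^{lu}$, which proves the first claim. If $w$ is regular, the $\lambda$-term of (3.1) vanishes, and the second claim follows from $f(w)\ge0$. $\square$

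**Lemma 4.2.** *Let $T\subseteq V$, and let $K\subseteq V$ be a uniformly random set of $\kappa=\lfloor n/3\rfloor$ nodes. Let $s$ be an integer such that $0\le s-|T\cap K|\le n-\kappa$ always holds. Enlarge $T\cap K$ to a set $T'$ of size $s$ by adding uniformly random nodes of $V-K$. Let $x$ be the incidence vector of $T$. Then*

$$\Pr(u\in T')=\frac sn+\frac{\kappa}{n-1}\Big(x_u-\frac{|T|}n\Big),\qquad \mathbb E\,a(E(T'))=\theta\,a(E(T)),$$

*where $\theta=\frac{\kappa(\kappa-1)}{n(n-3)}\ge\frac1{20}$.*

*Proof.* Conditioning on whether $u\in K$ gives $n\Pr(u\in T')=\kappa x_u+s-\kappa(|T|-x_u)/(n-1)$, which is the first formula.

For $u\ne v$, put $y=|T|-x_u-x_v$. Conditioning on $K\cap\{u,v\}$ gives

$$\begin{aligned}n(n-1)\Pr(u,v\in T')={}&\kappa(\kappa-1)x_ux_v+\kappa(x_u+x_v)\Big(s-1-\frac{(\kappa-1)y}{n-2}\Big)\\&+s(s-1)-\frac{2(s-1)\kappa y}{n-2}+\frac{\kappa(\kappa-1)y(y-1)}{(n-2)(n-3)}.\end{aligned}$$

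Since $x$ is a 0/1 vector, this is a combination of $1$, $x_u+x_v$ and $x_ux_v$. The coefficient of $x_ux_v$ is

$$\kappa(\kappa-1)\Big(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big)=n(n-1)\theta .$$

Multiply by $a_{u,v}$ and sum over the edges. The other two terms vanish because $a\in\mathcal Z$. $\square$

**Lemma 4.3.** *If $\tau$ has at most $16k$ subcliques, each of size at most $h$, then $a^Tw^\tau\ge-C\mu$.*

*Proof.* Put $q=16k$ and $j=\lfloor k/2\rfloor$. Add empty subcliques until there are $q$, and list them as $T_1,\dots,T_q$ in uniformly random order. Let $T_0=T_{j+1}\cup\dots\cup T_q$. Let $s_1,\dots,s_k$ be the sizes in a balanced partition, and let $s_0=s_{j+1}+\dots+s_k$. By (2.1), $s_0\ge kh/2>n/3$.

Choose $K$ as in Lemma 4.2. Then $|T_l\cap K|\le s_l$ for $l=0,\dots,j$. Distribute $V-K$ uniformly at random so as to enlarge each $T_l\cap K$ to a set $T_l'$ of size $s_l$. Finally, split $T_0'$ uniformly at random into sets of sizes $s_{j+1},\dots,s_k$. The result is a balanced partition $\pi$.

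The probability that $u\in T_l$ does not depend on $u$, so it equals $\mathbb E|T_l|/n$. By Lemma 4.2, $\Pr(u\in T_l')=s_l/n$. Hence $\mathbb Ew^\pi$ is a regular point of $\mathcal P^{lu}$. Let $p_0$ be the probability that two nodes of $T_0'$ stay together in the final split. Lemma 4.2 also gives

$$a^T\mathbb Ew^\pi=\theta\Big(\frac jq\,a^Tw^\tau+p_0\,\mathbb E\,a(E(T_0))\Big).$$

Two nodes both lie in $T_0$ with one probability if they share a subclique of $\tau$, and with a second, smaller probability otherwise. Since $a(E)=0$, it follows that $\mathbb E\,a(E(T_0))$ is a non-negative multiple of $a^Tw^\tau$. Thus $a^T\mathbb Ew^\pi=\theta'a^Tw^\tau$ with $\theta'\ge\theta j/q\ge1/960$. Lemma 4.1 completes the proof. $\square$

**Proposition 4.1.** *Every partition $\tau$ with subcliques of size at most $F_U$ satisfies $a^Tw^\tau\ge-C\mu$.*

*Proof.* Let $b=\max\{2,\lfloor h/8\rfloor\}$, so that $b\ge F_U/48$ by (2.1). From each subclique $N$ with $a(E(N))<0$, keep a subset of size $\min\{b,|N|\}$ of least $a$-weight. Make all remaining nodes singletons. Comparison with a random subset shows that the new partition has weight at most $a^Tw^\tau/(2\cdot48^2)$. So we may assume that all subcliques of $\tau$ have size at most $b$.

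*Case 1: $h<16$.* Here $n<16k$ and $b\le h$, so Lemma 4.3 applies.

*Case 2: $h\ge16$.* Put $q=16k$. We claim that any $m$ objects can be coloured randomly with $q$ colours so that:

- the colour of each object is uniform;
- any two objects have the same colour with probability exactly $1/q$;
- no colour is used more than $L=\lfloor2m/q\rfloor+2$ times.

This is trivial for $m\le1$. Otherwise consider two colourings, each with the objects and the colours permuted at random. The first is as even as possible. It minimizes the number of equally coloured pairs, so its probability of agreement is at most $1/q$. The second uses one colour after another $L$ times, until the objects run out. Either it uses a single colour, or at least half of the objects agree with $L-1>2m/q$ others. So its probability of agreement is at least $1/q$. A mixture of the two proves the claim.

For $i\ge0$, let $m_i$ be the number of subcliques with size in $(2^{-i-1}b,2^{-i}b]$. Colour these subcliques as in the claim, independently for different $i$. Merge equally coloured subcliques to obtain $\tau'$. Each of its at most $q$ subcliques has size at most

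$$\sum_{i\ge0}2^{-i}b\Big(\frac{2m_i}q+2\Big)\le\frac{4n}q+4b\le\frac{h+1}4+\frac h2\le h .$$

So Lemma 4.3 applies to $\tau'$. Since $\mathbb Ew^{\tau'}=(1-1/q)w^\tau+\mathbf 1/q$ and $a(E)=0$, the result follows. $\square$

*Remark:* Equivalently, the projection of $\mathcal P^u$ onto $\mathcal Z$, shrunk by an absolute factor and translated by $\bar w$, lies in $\mathcal P^{lu}$. The factor does not depend on $F_L$ or on the residues of $n$.

## 5 Distances of the facets of $\mathcal P^{lu}$

**Definition 5.1.** *A valid inequality $f\ge0$ is called covering if for every $e\in E$ there is an sc-partition $\pi$ with $f(w^\pi)=0$ and $w_e^\pi=1$.*

A facet that is not covering lies in a proper face $\{w_e=0\}$, and therefore equals it. So the *covering facets* are exactly the facets other than the non-negativity facets. We need three lemmas.

**Lemma 5.1.** *Let $f\ge0$ be covering. If $a\neq0$, some covering facet has regular distance at most $\mu/\|a\|$. If $\mathcal P^{lu}$ is full-dimensional and $g\ne0$, some covering facet has Euclidean distance at most $\mu/\|g\|$.*

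*Proof.* On the affine hull of $\mathcal P^{lu}$, the function $f$ is a sum of facet-defining functions $f_i$. Each $f_i$ vanishes at every sc-partition at which $f$ does, so it is covering. We have $\mu=\sum_i\mu_i$ and $\|a\|\le\sum_i\|a_i\|$. In the full-dimensional case, also $\|g\|\le\sum_i\|g_i\|$. Both claims follow. $\square$

**Lemma 5.2.** *If $f\ge0$ is covering, then $a_e\le C\mu$ for all $e\in E$.*

*Proof.* Let $e=\{u,v\}$, and pick $\pi$ as in Definition 5.1. Write $0=f(w^\pi)=\mu'+\Lambda+X$, where $\mu'=f_0+\gamma w^\pi(E)$, $\Lambda$ is the $\lambda$-term of (3.1), and $X=a^Tw^\pi$.

Exchange a uniformly random pair of distinct nodes. Since $\sum_x\lambda_x=0$ and $a\in\mathcal Z$, the expected changes of $\Lambda$ and $X$ are $-2\Lambda/(n-1)$ and $-4X/n$. The value of $f$ cannot decrease, so

$$\frac{2(\mu'+X)}{n-1}-\frac{4X}n\ge0 .$$

By Lemma 4.1, $X\le n\mu'/(n-2)\le3\mu$.

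Now colour $u$ red, $v$ blue, and every other node red or blue by an independent fair coin. Split each subclique of $\pi$ by colour to obtain $\tau$. The edge $e$ is cut, and every other edge of $\pi$ survives with probability $\frac12$. By Proposition 4.1,

$$-C\mu\le\mathbb E\,a^Tw^\tau=\tfrac12(X-a_e).$$

Together with $X\le3\mu$, this proves the lemma. $\square$

For $a\in\mathcal Z$, let $A$ be the symmetric matrix with entries $a_{u,v}$ and zero diagonal. From now on put $s_3=\sum_ea_e^3$ and $t_3=\operatorname{tr}A^3$. Note that $|s_3|\le\|a\|^3$ and $|t_3|\le\sqrt8\,\|a\|^3$.

Consider a uniformly random balanced partition. Let $p_i$ be the probability that $i$ given nodes lie in one subclique. Let $p_{22}$, $p_{32}$ and $p_{222}$ be the probabilities that given disjoint sets of the indicated sizes each lie within a subclique, the subcliques not necessarily being different. Define

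$$\alpha=p_2-2p_3+p_{22},\qquad\beta=p_3-3p_4+3p_{32}-p_{222}.$$

**Lemma 5.3.** *Let $a\in\mathcal Z$, let $\pi$ be a uniformly random balanced partition, and put $X=a^Tw^\pi$ and $\sigma^2=\mathbb EX^2$. Then*

$$\mathbb EX=0,\qquad\sigma^2=\alpha\|a\|^2,\qquad\mathbb EX^3=(\alpha+2p_{22}-2p_4-4\beta)\,s_3+\beta\,t_3 .$$

*If $X\ge-M$ always holds, where $M>0$, then*

$$\sigma^4\le M^2\sigma^2+M\,\mathbb EX^3. \tag{5.1}$$

*Proof.* The mean is $p_2\,a(E)=0$. The edges adjacent to $e$ have total weight $-2a_e$, and those disjoint from $e$ have total weight $a_e$. This gives $\sigma^2$ and the first three rows of Table 1.

| Ordered triples $(e,e',e'')$ forming | $\sum a_ea_{e'}a_{e''}$ | $\mathbb E\,w_ew_{e'}w_{e''}$ |
|---|---|---|
| one edge, three times | $s_3$ | $p_2$ |
| a repeated edge and an adjacent edge | $-6s_3$ | $p_3$ |
| a repeated edge and a disjoint edge | $3s_3$ | $p_{22}$ |
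| a triangle | $t_3$ | $p_3$ |
| a star with three edges | $4s_3$ | $p_4$ |
| a path with three edges | $6s_3-3t_3$ | $p_4$ |
| a two-edge path and a disjoint edge | $3t_3-12s_3$ | $p_{32}$ |
| three disjoint edges | $4s_3-t_3$ | $p_{222}$ |

Table 1: Contributions to the third moment.

The triangle row is the definition of $t_3$. For the stars, the third elementary symmetric function of numbers with sum zero is one third of the sum of their cubes. The unordered paths with middle edge $\{u,v\}$ contribute $a_{u,v}(a_{u,v}^2-(A^2)_{u,v})$. By (2.2), a path $x,u,y$ together with the edges disjoint from it contributes $a_{u,x}a_{u,y}(a_{u,x}+a_{u,y}+a_{x,y})$. The last row follows because the middle column sums to $a(E)^3=0$. Adding the products of the two columns gives $\mathbb EX^3$.

Finally, (5.1) is the classical moment inequality obtained by expanding $\mathbb E[(X+M)(X-\sigma^2/M)^2]\ge0$. $\square$

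### 5.1 The regular distance

**Theorem 5.1.** *Every facet of $\mathcal P^{lu}$ other than a non-negativity facet has regular distance at least $1/(C\sqrt k)$.*

*Proof.* We may assume that $a\neq0$. By (2.1), $1/(3k)\le p_2\le2/k$. The other probabilities in Table 1 are at most $p_2h/(n-3)\le4/k^2$.

We first bound $\alpha$. The coefficient vector of $w_{1,2}+w_{3,4}-w_{1,3}-w_{2,4}$ lies in $\mathcal Z$, so this function has second moment $4\alpha$. It is at least 1 when nodes 1 and 2 share a subclique that contains neither 3 nor 4. At least $(n-1)/2$ nodes lie outside any subclique, so this event has probability at least $p_2/4$. Hence $\alpha\ge1/(48k)$.

Now apply Lemma 5.3 to the vector $a$ of the facet. We get $\|a\|^2\le48k\sigma^2$. Lemma 5.2 gives $s_3\le C\mu\|a\|^2$, so

$$\mathbb EX^3\le p_2s_3+Ck^{-2}\|a\|^3\le C(\mu\sigma^2+\sigma^3).$$

By Proposition 4.1, (5.1) holds with $M=C\mu$. Thus $\sigma^2\le C\mu(\mu+\sigma)$, which implies $\sigma\le C\mu$. Therefore $\|a\|\le C\mu\sqrt k$. $\square$

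In particular, a point of $\bar w+\mathcal Z$ within distance $1/(C\sqrt k)$ of $\bar w$ lies in $\mathcal P^{lu}$ if and only if it is non-negative. The next theorem shows that the order in Theorem 5.1 is best possible.

**Theorem 5.2.** *Suppose that $F_L\ge3$ and $k\ge4$. Then some facet other than a non-negativity facet has regular distance at most $8/\sqrt k$.*

*Proof.* Let $s=\lfloor\sqrt k\rfloor$, so that $2\le s\le k-2$. Pick a node $u$ and a set $S\subseteq V-u$ of size $s$. Consider the 2-partition inequality of Grötschel and Wakabayashi [5],

$$f(w)=1-w(E(u,S))+w(E(S))\ge0. \tag{5.2}$$

It is tight when the subclique of $u$ contains one or two nodes of $S$ and every other subclique contains at most one. Since $h\ge3$ and $s\le k-2$, every edge lies inside a subclique of such a balanced partition. So (5.2) is covering.

We have $\mu\le1+ps^2/2\le2$. Since $n-2\ge3k-2\ge4s$, (2.3) gives

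$$\|a\|^2\ge\binom{s+1}2-\frac{s^2+s(s-2)^2}{n-2}\ge\frac{s^2}4 .$$

Thus $\mu/\|a\|\le4/s\le8/\sqrt k$, and Lemma 5.1 applies. $\square$

### 5.2 The Euclidean distance

**Theorem 5.3.** *Suppose that $F_L\ge3$, $\Delta=F_U-F_L\ge1$ and $n\ge8F_U^2/\Delta$. Put $D=\min\{\Delta,\sqrt{F_U}\}/\sqrt n$. Then the least Euclidean distance of a facet other than a non-negativity facet lies between $D/C$ and $CD$.*

*Proof.* We have $n/F_L-n/F_U\ge8$, so $\mathcal P^{lu}$ is full-dimensional by Theorem 4.2(iii) of [9]. Also $F_U\le n/8$, and every set of at least $n/8$ nodes has an sc-partition by Lemma 4.1 of [9]. Hence there are sc-partitions:

- $\pi^1$, with at least $3n/4$ nodes in subcliques of size $F_L$;
- $\pi^2$, with at least $3n/4$ nodes in subcliques of size $F_U$;
- $\pi^3$, with at least $n/4$ nodes in subcliques of each of these two sizes.

The inequality $w(\delta(u))\le F_U-1$ is covering, as permutations of $\pi^2$ show, and it has $\mu/\|g\|\le\Delta/\sqrt{n-1}$. Applying Lemma 5.1 to this inequality and to (5.2) gives the upper bound.

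For the lower bound, consider a covering facet. By (3.1),

$$\|g\|^2=\tbinom n2\gamma^2+(n-2)\|\lambda\|^2+\|a\|^2 .$$

Theorem 5.1 gives $\|a\|\le C\mu\sqrt{n/F_U}$. Since $w^{\pi^2}(E)-w^{\pi^1}(E)\ge n\Delta/4$, Lemma 4.1 gives $|\gamma|\le8\mu/(n\Delta)$. It remains to show that $\|\lambda\|\le C\mu/\Delta$.

Permute the nodes of $\pi^3$ uniformly at random, and write the value of $f$ as $\mu'+\Lambda+X$, as in Lemma 5.2. Both $\Lambda$ and $X$ have mean zero. Since $f\ge0$, $\mu'\le2\mu$ and $X\ge-C\mu$, we get

$$\mathbb E|\Lambda|\le\mathbb E|f-\mu'|+\mathbb E|X|\le C\mu .$$

Pair $\lceil n/4\rceil$ positions in subcliques of size $F_L$ with equally many positions in subcliques of size $F_U$. Condition on the unordered pairs $\{x_i,y_i\}$ of nodes occupying them, and on the positions of all other nodes. Then $\Lambda$ is a constant plus $\frac\Delta2\sum_i\pm(\lambda_{x_i}-\lambda_{y_i})$, with independent uniform signs. Adding a constant to a symmetric variable cannot decrease its mean absolute value. So Khintchine's inequality gives

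$$\Delta\,\mathbb E\sqrt Y\le C\,\mathbb E|\Lambda|,\qquad\text{where } Y=\sum_i(\lambda_{x_i}-\lambda_{y_i})^2 .$$

Now $Y\le2\|\lambda\|^2$ and $\mathbb EY=2\lceil n/4\rceil\|\lambda\|^2/(n-1)\ge\|\lambda\|^2/2$. Hence $\mathbb E\sqrt Y\ge\|\lambda\|/\sqrt8$, and the result follows. $\square$

## 6 The $k$-way equipartition polytope

In this section $F_L=F_U=F\ge3$ and $n=kF$ with $k\ge5$. We put $d=F-1$ and $m=n-F$. We scale each facet-defining inequality so that $\mu=1$. On the polytope it then reads $1+a^Tw\ge0$.

We first give three lemmas with explicit constants. The first one uses exchanges between two subcliques, as Lemma 6.3 of [9] does.

**Lemma 6.1.** *A covering facet satisfies $a_e\le(n+1)/m$ for all $e\in E$.*

*Proof.* Let $e=\{u,v\}$, and pick an equipartition $\pi$ with $a^Tw^\pi=-1$ in which $u$ and $v$ share a subclique $N$. Put $s=a(E(N))$, and put $r_x=a(E(x,N-x))$ for $x\in N$.

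If we keep $N$ and partition $V-N$ at random, (2.2) and validity give $1+s+ds/(m-1)\ge0$. Thus

$$s\ge-\frac{m-1}{n-2}. \tag{6.1}$$

Return to $\pi$. Choose another subclique $N'$ and a bijection $x\mapsto x'$ from $N$ to $N'$, both uniformly at random. For distinct $x,y\in N$, define

$$J_{x,y}=\mathbb E\,(a_{x,y}+a_{x',y'}-a_{x,y'}-a_{x',y})=a_{x,y}-\frac{2(1+s)}{md}+\frac{r_x+r_y}m .$$

Summing these values gives

$$G:=-J(E(N))=\frac{F-(n-2)s}m,\qquad J(E(x,N-x))=\frac{(n-2)r_x-2}m .$$

For $R\subseteq N$, exchanging $x$ with $x'$ for all $x\in R$ changes $a^Tw^\pi$ by $-J(E(R,N-R))$ on average. Since $\pi$ minimizes $a^Tw$, we have $J(E(R,N-R))\le0$ for every $R$.

We use this twice. Averaging over all $R$ with $u\in R$ and $v\notin R$ gives $J_{u,v}\le G$. Next, the numbers $J(E(x,N-x))$ are non-positive and sum to $-2G$. So those at $u$ and $v$ sum to at least $-2G$, that is, $(n-2)(r_u+r_v)\ge4-2mG$. Therefore

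$$a_{u,v}\le\frac{nG}{n-2}+\frac{2(1+s)}{md}-\frac4{m(n-2)} .$$

As a function of $s$, the right-hand side has slope $(2/d-n)/m<0$. So it is largest when (6.1) is an equality. Then $G=(n-1)/m$ and $1+s=d/(n-2)$, and its value is $(n+1)/m$. $\square$

**Lemma 6.2.** *Let $\zeta=d/(n-2)$. Then $\alpha=dm/((n-1)(n-3))$, and there is a number $\eta\in[0,\zeta]$ such that*

$$\mathbb EX^3=\alpha\big[(1-5\zeta)s_3+7(\zeta-\eta)s_3+\eta(t_3+3s_3)\big].$$

*Proof.* We have $p_2=\frac d{n-1}$, $p_3=p_2\frac{d-1}{n-2}$ and $p_4=p_3\frac{d-2}{n-3}$. Every equipartition satisfies $2w(E(V-Q))=(n-2|Q|)d+2w(E(Q))$. Applying this with $|Q|=2,3,4$ gives

$$p_{22}=p_2\frac{(n-4)d+2}{(n-2)(n-3)},\qquad p_{32}=p_3\frac{(n-6)d+6}{(n-3)(n-4)},\qquad p_{222}=\frac{p_{22}\big((n-8)d+4\big)+8p_4}{(n-4)(n-5)} .$$

Substitution yields the stated value of $\alpha$, as well as $p_{22}-p_4=\alpha\zeta$ and $\beta=\alpha\eta$, where

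$$\eta=\frac{(n^2-6n+10)(d-1)-(n-4)}{(n-2)(n-4)(n-5)} .$$

Here $\eta\ge0$ because $d\ge2$. The inequality $\eta\le\zeta$ is equivalent to $(3n-10)d\le(n-2)(n-3)$, which holds because $5d\le n-5$. By Lemma 5.3, $\mathbb EX^3=\alpha[(1+2\zeta-4\eta)s_3+\eta t_3]$, which equals the stated expression. $\square$

**Lemma 6.3.** *If $a\ne0$ and $a_e\le b$ for all $e\in E$, then*

$$t_3+3s_3\le\sqrt8\,\|a\|^3\Big(1+\frac{b^2}{16\|a\|^2}\Big).$$

*Proof.* Scale $a$ and $b$ so that $2\|a\|^2=1$. Put $z_u=\sum_vA_{u,v}^2$ and $y_{u,v}=\sqrt{z_uz_v}$, so that $\sum_uz_u=1$. For $u\ne v$, the Cauchy–Schwarz inequality gives $|(A^2)_{u,v}|+A_{u,v}^2\le y_{u,v}$. Summing over ordered pairs, we get

$$t_3+3s_3\le\sum_{u\ne v}\Big(|A_{u,v}|\,y_{u,v}+\tfrac12A_{u,v}^3\Big).$$

For $x\le b$ and $y\ge0$ we have

$$|x|y+\tfrac12x^3\le\tfrac12(x^2+y^2+x^2y)+\tfrac18b^2x^2 .$$

This is clear for $x\le0$. For $0<x\le b$ it follows from $(x-y-x^2/2)^2\ge0$. Finally,

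$$\sum_{u\ne v}A_{u,v}^2=1,\qquad\sum_{u\ne v}y_{u,v}^2=1-\sum_uz_u^2,\qquad\sum_{u\ne v}A_{u,v}^2\,y_{u,v}\le\sum_uz_u^2,$$

where the last inequality uses $y_{u,v}\le(z_u+z_v)/2$. Hence $t_3+3s_3\le1+b^2/8$, as required. $\square$

**Theorem 6.1.** *Let $n=kF$ with $k\ge5$ and $F\ge3$.*

*(i) The inradius of $\mathcal P^{k\text{-way}}(n,k)$ in its affine hull is the distance of the non-negativity facets,*

$$\rho_0=\frac{F-1}{\sqrt{(n-1)(n-3)}} .$$

*(ii) Every other facet has distance greater than*

$$\frac{\rho_0}2\sqrt{\frac{n-F}{F-1}}>\frac{\sqrt{k-1}}2\,\rho_0\ge\rho_0 .$$

*(iii) A non-negativity facet misses a fraction $(F-1)/(n-1)<1/k$ of the vertices. Every other facet misses more than one fifth of them.*

*Proof.* Consider a covering facet. We claim that $\sigma<2$, and suppose to the contrary that $\sigma\ge2$.

Since $\alpha\le d/(n-1)<1/5$, we have $\|a\|^2\ge20$. Put $b=(n+1)/m\le4/3$. Lemmas 6.1 and 6.3 give

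$$7s_3\le7b\|a\|^2\le2.9\,\|a\|^3,\qquad t_3+3s_3\le\sqrt8\big(1+\tfrac1{180}\big)\|a\|^3\le2.9\,\|a\|^3 .$$

Note that $1-5\zeta>0$. So (5.1) with $M=1$, together with Lemma 6.2, yields

$$\sigma^2-1\le\frac{\mathbb EX^3}{\alpha\|a\|^2}\le(1-5\zeta)b+2.9\,\zeta\|a\| .$$

Put $t=2\sqrt{d/m}$, which is less than 1. From $\zeta^2/\alpha\le d/m$ we get $\zeta\|a\|\le t\sigma/2$. Since $n\ge15$ and $1-t^2=(n-5F+4)/m$, we also have

$$(1-5\zeta)b=\frac{n+1}{n-2}\cdot\frac{n-5F+3}m\le\frac{16}{13}(1-t^2).$$

The function $\frac{16}{13}(1-t^2)+2.9t$ is increasing on $[0,1]$. Using $\sigma/2\ge1$, we obtain

$$\sigma^2-1\le\frac\sigma2\Big(\frac{16}{13}(1-t^2)+2.9\,t\Big)\le1.45\,\sigma .$$

But $\sigma\ge2$ implies $\sigma^2-1\ge1.5\,\sigma$. This contradiction proves the claim.

The distance of the facet is $1/\|a\|=\sqrt\alpha/\sigma$, and $\sqrt\alpha=\rho_0\sqrt{m/d}$ by (3.2). This proves (ii).

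Averaging an inscribed ball over the permutations of $V$ gives an inscribed ball of the same radius about $\bar w$. So (i) follows from (ii) and (3.2).

For (iii), the fraction missed by a non-negativity facet is $p_2$. For a covering facet, the Cauchy–Schwarz inequality gives $\Pr(1+X>0)\ge1/(1+\sigma^2)>1/5$. $\square$

The theorem also gives a sharp bound for partitions without size constraints.

**Corollary 6.1.** *Let $k\ge5$. The nodes of any graph with real edge weights $c$ can be partitioned into at most $k$ sets so that the edges inside the sets have total weight at most $\frac1k\big(\sum_ec_e-\|c\|\big)$. For a single edge of positive weight, the bound is attained.*

*Proof.* Embed the graph in a complete graph on $kF$ nodes, giving the new edges weight zero. Let $a$ be the projection of $c$ onto $\mathcal Z$. By Theorem 6.1(i), some equipartition has weight at most $p\,c(E)-\rho_0\|a\|$. As $F\to\infty$, both $p$ and $\rho_0$ tend to $1/k$, and $\|a\|\to\|c\|$ by (2.3). The original graph has finitely many partitions, so one of them satisfies the limiting bound. $\square$

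The non-negativity constraints also define facets of $\mathcal P^{k\text{-way}}(n,k)$ for $k=3$ and $k=4$ ([9], Theorem 6.4). Our argument does not decide whether they are always the nearest facets in these two cases. Table 2 summarizes the results.

| Conditions | Distance | Non-negativity constraints | Nearest other facet |
|---|---|---|---|
| those of Section 2 | regular | $\Theta(1/k)$ | $\Omega(1/\sqrt k)$ |
| $F_L\ge3$, $k\ge4$ | regular | $\Theta(1/k)$ | $\Theta(1/\sqrt k)$ |
| $F_L\ge3$, $\Delta\ge1$, $n\ge8F_U^2/\Delta$ | Euclidean | $\Theta(F_U/n)$ | $\Theta(\min\{\Delta,\sqrt{F_U}\}/\sqrt n)$ |
| $F_L=F_U=F\ge3$, $k\ge5$ | both | $\rho_0=\frac{F-1}{\sqrt{(n-1)(n-3)}}$ | between $\frac{\rho_0}2\sqrt{\frac{n-F}{F-1}}$ and $\frac8{\sqrt k}$ |

Table 2: Distances from the centre of $\mathcal P^{lu}$, with $k=\lceil n/F_U\rceil$ and $\Delta=F_U-F_L$.
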